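\documentclass[letterpaper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Iterative Pre-Conditioning of the Gradient-Descent Method:\\
A Short Convergence Proof for Linear Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the {\em iteratively pre-conditioned gradient-descent}
method of Chakrabarti, Gupta and Chopra for distributed linear least-squares.
Their main theorem bounds the decay of the gradient for a data matrix of any
rank. Its proof shows that the pre-conditioner converges, and then studies a
projection of the estimation error.

We derive the full theorem from one scalar identity, found by multiplying the
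updates on the left by an eigenvector of the Hessian. The argument needs
neither the estimation error nor the convergence of the pre-conditioner. It
remains valid when the pre-conditioner diverges, and so it also shows that the
unregularized method converges {\em superlinearly} whether or not the solution
is unique.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper, we study a least-squares problem whose data are divided among
$m$ agents. Agent $i$ holds a matrix $A^i \in \R^{n_i \times d}$ and a vector
$B^i \in \R^{n_i}$, and exchanges messages only with a central server.
Together they seek a point of
\begin{align}
  X^* = \arg\min_{x \in \R^d} \sum_{i=1}^m \frac12 \norm{A^i x - B^i}^2,
  \label{eqn:opt}
\end{align}
where $\norm{\cdot}$ is the Euclidean norm. Stacking the $A^i$ into a matrix
$A$ and the $B^i$ into a vector $B$ turns the cost into
$\frac12\norm{Ax-B}^2$. Its gradient at the server's estimate $x(t)$ in
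iteration $t$ is
\begin{align}
  g(t) = A^T\left(A\,x(t) - B\right). \label{eqn:grad}
\end{align}
As in~\cite{cgc}, we exclude the trivial case $A = 0$.

\subsection{Background: Iterative Pre-Conditioning}

Gradient-descent moves the estimate along $-g(t)$, and can be slow when $A$ is
ill-conditioned. The iteratively pre-conditioned gradient-descent (IPG) method
of Chakrabarti, Gupta and Chopra~\cite{acc,cgc} first multiplies $g(t)$ by an
approximation of $(A^TA+\beta I)^{-1}$, where $\beta$ is a regularization
parameter. The approximation is refined once per iteration. The main
result~\cite[Theorem~1]{cgc} bounds $\norm{g(t+1)}/\norm{g(t)}$ by a constant
smaller than one plus a geometrically decaying term, and concludes that $g(t)$
tends to zero. This is the result for which we give a simpler proof.

\subsection{Related Work}

The first analysis of the IPG method~\cite{acc} assumes that $A$ has full
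column rank. It writes the pre-conditioner as $(A^TA+\beta I)^{-1}$ plus a
remainder and applies the triangle inequality. We take this splitting
from~\cite{acc,cgc}. Arbitrary rank is treated in~\cite{cgc}, where
superlinear convergence is stated for full rank only. The later analyses of
noisy computation~\cite{robust} and of general convex costs~\cite{convex}
assume a non-singular Hessian at the solution. Our numbering and comparisons
refer to the arXiv text of~\cite{cgc}; we have not examined the proofs in its
journal version~\cite{journal} or in the dissertation~\cite{thesis}.

The tools that we use are classical. Following a gradient iteration along
eigenvectors goes back at least to Landweber~\cite{landweber}. The update of
the pre-conditioner is a form of Durand's matrix inversion iteration.
Stotsky~\cite[Sections~2.3 and~4]{stotsky} reviews its exact error recursion
for an invertible matrix, and its use within the Richardson iteration. For
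singular matrices, a precedent is the expansion
$\alpha\sum_{k\ge0}(I-\alpha A^TA)^kA^T$ of the pseudo-inverse of
$A$~\cite{benisrael}, in which the factor $A^T$ removes the directions that do
not contract.

\subsection{Summary of Our Contributions}

\begin{enumerate}
  \item We prove~\cite[Theorem~1]{cgc} for every rank, every initialization
  and the whole range of parameters. The only outside results used are the
  spectral theorem and the triangle and Cauchy--Schwarz inequalities.
  \item The same argument covers $\beta = 0$ with a rank-deficient matrix $A$,
  a case outside the scope of~\cite{cgc}. This removes the uniqueness
  assumption from the superlinear convergence result~\cite[Corollary~1]{cgc}.
\end{enumerate}

\subsection*{Paper Outline}

Section~\ref{sec:algo} recalls the method and states the results.
Section~\ref{sec:comp} explains how our proof differs from the earlier ones,
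and Section~\ref{sec:proof} gives the proof. Section~\ref{sec:summary}
concludes. Appendix~\ref{sec:other} proves a corollary, which the main proof
does not use.

\section{The Algorithm}
\label{sec:algo}

The server starts from any $x(0) \in \R^d$ and any
$K(0) \in \R^{d\times d}$, and fixes parameters $\alpha > 0$, $\delta > 0$ and
$\beta \ge 0$. The matrix $K(0)$ need not be symmetric or commute with $A^TA$.

\subsection{Steps for Each Iteration}

In iteration $t$ of~\cite[Algorithm~1]{cgc}, agent $i$ receives $x(t)$ and
$K(t)$, and returns
\[
  g^i(t) = (A^i)^T\left(A^i x(t) - B^i\right), \qquad
  R^i(t) = \left((A^i)^TA^i + \frac{\beta}{m} I\right)K(t) - \frac1m I.
\]
The server subtracts $\alpha\sum_i R^i(t)$ from $K(t)$, and then subtracts
$\delta K(t+1)\sum_i g^i(t)$ from $x(t)$. Carrying out the sums gives
\begin{align}
  K(t+1) &= K(t) - \alpha\left((A^TA+\beta I)K(t) - I\right), \label{eqn:K}\\
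  x(t+1) &= x(t) - \delta K(t+1)\,g(t). \label{eqn:x}
\end{align}

\subsection{Convergence Guarantees}

The statements use the following notation.

\begin{itemize}
  \item Let $v_1,\ldots,v_d$ be an orthonormal basis of eigenvectors of
  $A^TA$, with eigenvalues $\lambda_1 \ge \ldots \ge \lambda_d \ge 0$. Let $r$
  be the number of positive eigenvalues.

  \item Let $K_\beta = (A^TA+\beta I)^{-1}$. If $\beta=0$ and $r<d$, where
  this inverse does not exist, let $K_\beta$ be the pseudo-inverse
  $\sum_{j \le r} v_jv_j^T/\lambda_j$. In both cases,
  \begin{align}
    (\lambda_j+\beta)\,v_j^T K_\beta = v_j^T, \quad j \le r. \label{eqn:Kbeta}
  \end{align}

  \item For $j \le r$, let $s_j = \lambda_j/(\lambda_j+\beta)$ and
  $\sigma_j = 1-\alpha(\lambda_j+\beta)$. Then $s_1 \ge \ldots \ge s_r > 0$.
  Our two rates are
  \[
    \mu = \max_{j \le r}\,|1-\delta s_j|, \qquad
    \sigma = \max_{j \le r}\,|\sigma_j|.
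  \]

  \item The reference values of~\cite{cgc}, the first written so that
  $\beta=0$ is allowed, are
  \[
    \mu^* = \frac{\beta(\lambda_1-\lambda_r)}
                 {\beta(\lambda_1+\lambda_r)+2\lambda_1\lambda_r}
          = \frac{s_1-s_r}{s_1+s_r}, \qquad
    \varrho = \frac{\lambda_1-\lambda_d}{\lambda_1+\lambda_d+2\beta}.
  \]
\end{itemize}

\begin{theorem} \label{thm:main}
Run the iteration~\eqref{eqn:K}--\eqref{eqn:x} with $\beta \ge 0$ and
\begin{align}
  0 < \alpha < \frac{2}{\lambda_1+\beta}, \qquad
  0 < \delta < \frac{2(\lambda_1+\beta)}{\lambda_1}. \label{eqn:steps}
\end{align}
Then $\sigma < 1$ and $\mu^* \le \mu < 1$, with $\mu = \mu^*$ when
$\delta = 2/(s_1+s_r)$. Moreover:
\begin{itemize}
  \item[(i)] For all $\rho \ge \sigma$ and $t \ge 0$,
  \begin{align}
    \norm{g(t+1)} \le
    \left(\mu + \delta\lambda_1\norm{K(0)-K_\beta}_F\,\rho^{t+1}\right)
    \norm{g(t)}, \label{eqn:main}
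  \end{align}
  where $\norm{\cdot}_F$ is the Frobenius norm.
  \item[(ii)] The gradients tend to zero. More precisely,
  $\norm{g(t)} = O(\nu^t)$ for every $\nu \in (\mu,1)$.
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}.

The statement in~\cite[Theorem~1]{cgc} asserts the same properties of $\mu$,
the bound~\eqref{eqn:main} for some $\rho \in [\varrho,1)$, and $g(t) \to 0$.
It involves the inverse of $A^TA+\beta I$, and therefore presupposes
$\lambda_d+\beta>0$. In that case $\varrho<1$, so it is
Theorem~\ref{thm:main} with $\rho = \max\{\sigma,\varrho\}$. Nothing is lost
in the constants: our $\mu$ is the one constructed in~\cite{cgc}, and $\sigma$
is at most the contraction factor $\max_{j \le d}|1-\alpha(\lambda_j+\beta)|$
of~\eqref{eqn:K} on which that proof relies.

\medskip
{\bf Superlinear convergence}: When $\beta=0$ and $\delta=1$, every $s_j$
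equals one and $\mu=0$. The next corollary records this case, together with
the convergence of the estimates themselves.

\begin{corollary} \label{cor:super}
Under~\eqref{eqn:steps}, there is a point $x^* \in X^*$ with
$\norm{x(t)-x^*} = O(\nu^t)$ for every $\nu \in (\mu,1)$. If $\beta=0$ and
$\delta=1$ then, whatever the rank of $A$, this holds for every
$\nu \in (0,1)$, and
\[
  \norm{g(t+1)} \le \lambda_1\norm{K(0)-K_\beta}_F\,\sigma^{t+1}\norm{g(t)},
  \quad \forall t \ge 0.
\]
\end{corollary}

Appendix~\ref{prf:super} contains the proof.

\section{Comparisons with the Existing Proofs}
\label{sec:comp}

Our proof does without the two main components of the proof in~\cite{cgc}.

\medskip
{\bf The estimation error.} The proofs in~\cite{acc,cgc,robust} fix a solution
$x^*$ and follow $z(t) = x(t)-x^*$. For full rank this gives a short
argument~\cite{acc}. Otherwise $z(t)$ need not tend to zero.
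Therefore~\cite[Section~5]{cgc} decomposes $z(t)$ orthogonally, builds a
projection matrix $Q$, derives a recursion for $Qz(t)$, converts it into one
for $g(t)$, and analyzes the matrices $A^TAQ$ and $A^TAQK_\beta$. We start
from the gradient, whose coordinates along $v_{r+1},\ldots,v_d$ vanish
identically. No solution is chosen, and rank deficiency costs one line.

\medskip
{\bf The convergence of the pre-conditioner.} The same proofs rest on a lemma
saying that each column of $K(t)$ converges linearly to the corresponding
column of $K_\beta$~\cite[Lemma~2]{cgc}. The column bounds are then assembled
into a bound on a matrix norm. A column involves all $d$ eigenvalues. In
contrast, the row vector $v_j^TK(t)$ involves only $\lambda_j$ and can be
computed exactly, and only the rows with $j \le r$ affect the gradient.

The lemma is more than the theorem needs. If $\beta=0$ and $r<d$,
then~\eqref{eqn:K} gives
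\[
  v_d^TK(t) = v_d^TK(0) + \alpha t\,v_d^T .
\]
Thus $K(t)$ is unbounded and the conclusion of the lemma fails, yet the proof
below applies unchanged. For $\beta>0$ and $r<d$, the lemma restricts $\rho$
to be at least $\varrho = \lambda_1/(\lambda_1+2\beta)$, which tends to one as
$\beta \to 0$. Theorem~\ref{thm:main} with
$\alpha = 2/(\lambda_1+\lambda_r+2\beta)$ allows
$\rho = (\lambda_1-\lambda_r)/(\lambda_1+\lambda_r+2\beta)$, which stays away
from one.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Write $E = K(0)-K_\beta$. The first step derives an exact identity, the second
takes its norm, and the third checks the rates.

\medskip
{\bf Step I:} Fix $j \le r$. Multiplying~\eqref{eqn:K} on the left by $v_j^T$
and using~\eqref{eqn:Kbeta} gives
$v_j^T(K(t+1)-K_\beta) = \sigma_j\,v_j^T(K(t)-K_\beta)$. Hence
\[
  v_j^TK(t+1) = \frac{v_j^T}{\lambda_j+\beta} + \sigma_j^{t+1}\,v_j^TE .
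\]
By~\eqref{eqn:grad} and~\eqref{eqn:x},
$g(t+1) = g(t) - \delta A^TA\,K(t+1)\,g(t)$. Multiplying this by $v_j^T$ as
well yields
\begin{align}
  v_j^Tg(t+1) = (1-\delta s_j)\,v_j^Tg(t)
                - \delta\lambda_j\,\sigma_j^{t+1}\,v_j^TEg(t).
  \label{eqn:key}
\end{align}

{\bf Step II:} For $j>r$ we have $\norm{Av_j}^2=\lambda_j=0$, so
$v_j^Tg(t+1)=0$ by~\eqref{eqn:grad}. The left sides of~\eqref{eqn:key}, for
$j=1,\ldots,r$, therefore form a vector of norm $\norm{g(t+1)}$. As the $v_j$
are orthonormal, the triangle inequality in $\R^r$ gives
\[
  \norm{g(t+1)} \le \mu\norm{g(t)} + \delta\lambda_1\,\sigma^{t+1}\norm{Eg(t)}.
\]
By Cauchy--Schwarz, $\norm{Eg(t)} \le \norm{E}_F\norm{g(t)}$. This proves
part~(i).

\medskip
{\bf Step III:} By~\eqref{eqn:steps}, the numbers $\alpha(\lambda_j+\beta)$
and $\delta s_j$ lie in $(0,2)$ for all $j \le r$. So $\sigma<1$ and $\mu<1$.
Since a maximum is at least a weighted mean,
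\[
  \mu = \max\{1-\delta s_r,\ \delta s_1-1\}
  \ge \frac{s_1(1-\delta s_r)+s_r(\delta s_1-1)}{s_1+s_r} = \mu^*.
\]
Equality holds when the two entries of the maximum agree, that is, when
$\delta = 2/(s_1+s_r)$.

Finally, let $\nu \in (\mu,1)$. With $\rho=\sigma$, the factor
in~\eqref{eqn:main} is at most $\nu$ for all large $t$. Thus
$\nu^{-t}\norm{g(t)}$ is eventually non-increasing, and hence bounded. This
proves part~(ii). \qed

\section{Summary}
\label{sec:summary}

We have obtained the convergence theorem of Chakrabarti, Gupta and Chopra from
the identity~\eqref{eqn:key}, which follows the gradient along each eigenvector
with a positive eigenvalue. The null directions of the data never enter it.
For this reason one argument serves for every rank and every $\beta \ge 0$,
and superlinear convergence does not require a unique solution.

\appendix
\section{Other Proofs}
\label{sec:other}

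\subsection{Proof of Corollary~\ref{cor:super}}
\label{prf:super}

By~\eqref{eqn:steps}, the symmetric matrix $I-\alpha(A^TA+\beta I)$ has all
its eigenvalues in $(-1,1]$. In the induced $2$-norm,~\eqref{eqn:K} therefore
gives $\norm{K(t+1)} \le \norm{K(t)}+\alpha$. Let $\mu<\nu'<\nu<1$.
By~\eqref{eqn:x} and part~(ii) of Theorem~\ref{thm:main}, applied with $\nu'$,
\[
  \norm{x(t+1)-x(t)} \le
  \delta\left(\norm{K(0)}+\alpha(t+1)\right)\norm{g(t)} = O(\nu^t).
\]
These increments are summable. So $x(t)$ has a limit $x^*$, and summing the
tail gives $\norm{x(t)-x^*} = O(\nu^t)$. Passing to the limit
in~\eqref{eqn:grad} shows that $A^T(Ax^*-B)=0$. As the cost in~\eqref{eqn:opt}
is convex, $x^* \in X^*$.

If $\beta=0$ and $\delta=1$ then $\mu=0$. Every $\nu \in (0,1)$ is then
allowed, and the stated bound on the gradients is~\eqref{eqn:main} with
$\rho=\sigma$. \qed

\end{document}
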